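# Profile Separation: The Sample Complexity of Distinguishing Any Two Discrete Distributions Without Their Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When symbol labels carry no information, a sample reduces to its profile, the multiset of its symbol frequencies. We determine, for every pair of discrete distributions and up to an absolute constant factor, how many samples are needed to tell their profiles apart. The answer is given by an explicit quantity that we call *profile separation*. It requires no assumption on the alphabet or on the probabilities. We show that profile separation a) characterizes the sample complexity of label-invariant testing; b) needs its nonlinear term, since all tests that are linear in the profile can lose a logarithmic factor; and c) yields the instance-wise two-point rate of every symmetric property over every label-invariant collection.

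## 1 Introduction

An instance-by-instance theory of inference needs a way to compute how hard an instance is. For labeled data the basic case is classical. Distinguishing a known distribution $p$ from a known distribution $q$ takes a sample size of order the inverse squared Hellinger distance.

Many large-alphabet problems, including the estimation of entropy and support size, are unaffected by renaming symbols. The basic case is then to distinguish an unknown relabeling of $p$ from an unknown relabeling of $q$. The likelihoods are permanents, and the obvious substitutes for Hellinger distance fail by polynomial factors.

- The uniform distributions on $k$ and $2k$ symbols remain far apart after sorting. Distinguishing them takes $\Omega(\sqrt k)$ samples.
- The uniform distributions on $k$ and $k+1$ symbols have expected profiles that stay close in Hellinger distance up to sample size of order $k^2$. Counting distinct symbols separates them with $O(k\log k)$ samples.

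We give a formula that is correct for all pairs.

### 1.1 Sample Profiles and Label-Invariant Tests

Let $p,q$ be distributions on a countable alphabet. The *prevalence* $\varphi_j$ is the number of symbols appearing exactly $j$ times in a sample, and the *profile* is $(\varphi_j)_{j\ge1}$. We use Poisson sampling, so at sample size $n$ the multiplicities $\mu_x\sim\mathrm{Poi}(np_x)$ are independent.

Let $n^\star(p,q)$ be the infimum of the sample sizes at which a randomized function of the profile distinguishes $p$ from $q$ with both error probabilities at most $1/10$. Using a fixed sample size changes $n^\star$ by at most a constant factor.

A test is *linear* if it compares $\sum_x g(\mu_x)$ with a threshold, where $g(0)=0$. We allow the score $g$ to use independent randomness for each symbol.

### 1.2 Applications and Prior Works

**Adaptive inference.** Hao and Orlitsky [HO20] show that profile maximum likelihood competes with the best estimator of any symmetric property over any label-invariant collection. Their overhead in sample size is the profile entropy, up to logarithms. Han and Shiragur [HS21] improve the worst case of such comparisons. Competitive closeness testing [ADJ+12] uses a similar benchmark. These results compare an algorithm with the best label-invariant procedure, but do not evaluate that procedure. When one of the two hypotheses is uniform, Blanc, Canonne and Waingarten [BCW25] give a test within polylogarithmic factors of optimal.

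**Indistinguishable profiles.** P. Valiant's wishful thinking theorem [Val11], based on Roos's Poisson approximation [Roo99], treats distributions that differ on rare symbols. Central limit theorems [VV11a] and local moment matching [HJW18] give sharp minimax rates for particular tasks. Han and Niles-Weed [HN24] and Liang and Han [LH25] bound the distance between a randomly permuted product measure and its i.i.d. counterpart. We know of no earlier characterization of $n^\star(p,q)$ up to a constant factor.

**Linear methods.** Linear statistics of the profile are optimal or nearly optimal for broad classes of additive properties [VV11b, PW19]. We show that they are not instance-optimal for testing.

## 2 New Results

We define profile separation, state the characterization, and give two related results. The proofs are in the appendices.

### 2.1 Profile Separation

The definition uses positive absolute constants $C_0,\varepsilon_0,c_0,J_0$, which are fixed in the proof. At sample size $n$, let

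$$e_j=\mathbb E_p\varphi_j+\mathbb E_q\varphi_j,\qquad U_j=\sum_{i\ge j}(\mathbb E_q\varphi_i-\mathbb E_p\varphi_i).$$

Let $J$ be the largest integer with $e_J\ge e^{\varepsilon_0J}$, or $J_0$ if no integer above $J_0$ has this property. Put $t_0=\sqrt J$.

Represent a symbol of expected multiplicity $\lambda$ by the *point* $\theta=\sqrt\lambda/10$. Let $a$ and $b$ be the multisets of points of $p$ and $q$. A point is *frequent* if $\theta>t_0$. Define

$$F(t)=\#\{\theta\in b:\theta>t\}-\#\{\theta\in a:\theta>t\},\qquad \bar F(t)=F(\max\{t,t_0\}).$$

For complex $z=x+iy$, set

$$G(z)=\int_{\mathbb R}\bar F(t)\,\frac{e^{-|z-t|^2}}{z-t}\,dt,\qquad B(z)=\prod_{\text{frequent }\theta\in a\sqcup b}\left(1-e^{-|z-\theta|^2/2}\right).$$

The **profile separation** of $p$ and $q$ is

$$\mathcal S_n(p,q)=\sum_{j\ge1}\frac{U_j^2}{j\,e_j}\;+\;\iint_{x\ge4t_0}|G(z)|^2\,B(z)^{C_0}\,dx\,dy .$$

The first term compares expected profiles. In the second, $G$ is a localized Cauchy transform, which resolves finer differences between $a$ and $b$ as $z$ approaches the real axis. The weight $B$ suppresses the differences that nearby symbols conceal.

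### 2.2 Sample Complexity of Label-Invariant Testing

Let $n^\circ(p,q)=\inf\{n>0:\mathcal S_n(p,q)\ge c_0\}$.

**Theorem 1 (Characterization).** *There is an absolute constant $C$ such that for all discrete distributions $p$ and $q$,*

$$n^\circ(p,q)/C\;\le\;n^\star(p,q)\;\le\;C\,n^\circ(p,q).$$

*More precisely, $\mathcal S_n\ge c_0$ implies $n^\star\le Cn$, and $\mathcal S_n<c_0$ implies $n^\star\ge n/C$.*

Some comments: 1) No factor depends on the alphabet size, the smallest probability, or the profile entropy. 2) The formula involves no permanents and no optimization over tests. 3) The upper bound uses only linear statistics and sums of local products over symbols.

The lower bound is the main work. Sliding the points of $a$ to those of $b$ can pass through easily distinguished distributions. We instead move through configurations that contain a few *complex* points, and reduce the difference to small independent perturbations. A weighted Cauchy formula then bounds their combined first-order effect by $\mathcal S_n$.

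### 2.3 Limits of Linear Tests

**Theorem 2 (Linear tests lose a logarithm).** *There is an absolute $c>0$ such that for every large $n$, some pair $p,q$ has $n^\star(p,q)\le n$, while every linear test with sample size at most $cn\log n$ has an error probability above $1/10$.*

A large first term in $\mathcal S_n$ yields a linear test. Hence Theorem 1 would be false without the second term.

### 2.4 Symmetric Property Estimation

Let $f$ be a symmetric property on a label-invariant collection $\mathcal P$. Following [HO20], let $\varepsilon_f(n,\mathcal P)$ be the infimum of the errors that a profile-based estimator can guarantee over $\mathcal P$ with probability $9/10$. In the spirit of Donoho and Liu [DL91], define

$$\omega_p(n)=\sup\{|f(p)-f(q)|:q\in\mathcal P,\ n^\circ(p,q)>n\},\qquad \omega(n)=\sup_{p\in\mathcal P}\omega_p(n).$$

**Corollary 3.** *For every $p\in\mathcal P$,*

$$\tfrac12\,\omega_p(Cn)\le\sup_{q\in\mathcal P}\varepsilon_f(n,\{p,q\})\le\tfrac12\,\omega_p(n/C).$$

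*If $N$ members of $\mathcal P$ cover it within $\ell_1$ distance $1/(20n)$, up to relabeling, then*

$$\tfrac12\,\omega(Cn)\le\varepsilon_f(n,\mathcal P)\le2\,\omega\!\left(\frac{n}{C\log 2N}\right).$$

The property need not be additive or continuous. For example, $t$-histograms on $k$ symbols have $\log N=O(t\log(nk))$.

## 3 Concluding Remarks

Profile separation plays the role for unlabeled samples that Hellinger distance plays for labeled ones. Our constants are very large, and we have not tried to optimize them. We do not determine the dependence on a vanishing error probability. The proof also uses polynomials in one variable, so joint profiles of several samples remain open.

---

## Appendices: Organization and Conventions

Appendices A and B prove the upper bound of Theorem 1. Appendices C to F prove the lower bound. Appendix G proves Theorem 2 and Corollary 3.

We choose the constants

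$$C_0,\quad W,\quad 1/\beta,\quad 1/\varepsilon,\quad 1/\varepsilon',\quad \Lambda,\quad 1/\varepsilon_0,\quad 1/c_0,\quad J_0,\quad \sigma$$

in this order, each sufficiently large in terms of its predecessors. The letters $C,c$ denote constants that never depend on $c_0,J_0,\sigma$. When compared with a listed parameter, they depend only on earlier ones. A quantity is *negligible* if it is $O(e^{-cJ})$.

Throughout, $\lambda=100\theta^2$, and $D$ is the first term of $\mathcal S_n$. We write

$$g_x(t)=e^{-(t-x)^2},\qquad Q_z(t)=\frac{e^{-y^2}g_x(t)}{z-t},\qquad \rho(z)=\sum_{\text{frequent }\theta\in a\sqcup b}e^{-|z-\theta|^2/2}.$$

Let $\rho_a$ be the part of $\rho$ that comes from $a$. Note that $\sum_bf-\sum_af=\int f'F$ when $f(0)=0$.

## A Linear Statistics

A symbol with $\theta\in[t,t+1]$ and $t\ge t_0$ has multiplicity in $(J,200t^2]$ with probability at least $1/2$. Since $e_j<e^{\varepsilon_0j}$ for $j>J$,

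$$\#\{\text{points in }[t,t+1]\}\le e^{C\varepsilon_0t^2}\qquad(t\ge t_0).\tag{1}$$

**Lemma 1.** *Let $Z\sim\mathrm{Poi}(\lambda)$. Sums over $\theta$ range over $a\sqcup b$.*

1. *For any possibly randomized $h$,*
$$\Big|\int F\cdot\mathbb Eh(Z)\,d\lambda\Big|^2\le D\sum_jje_j\,\mathbb Eh(j-1)^2=D\sum_\theta\lambda\,\mathbb Eh(Z)^2.$$
2. *If $g$ is a randomized function of $\mathrm{Bin}(Z,1/2)$ that vanishes at $0$, then $|\sum_b\mathbb Eg-\sum_a\mathbb Eg|^2\le D\sum_\theta\operatorname{Var}g$.*
3. *Some linear statistic has mean gap $D$, and its two variances sum to at most $D$.*

*Proof.* We have $U_j=\int F\cdot\Pr(Z=j-1)\,d\lambda$, so part 1 is Cauchy–Schwarz.

Write $\nabla g(j)=g(j+1)-g(j)$, so that $\frac d{d\lambda}\mathbb Eg=\mathbb E\nabla g$. For the Charlier expansion $g=\sum g_m$, we have $\lambda\mathbb E(\nabla g)^2=\sum m\|g_m\|_2^2\ge\operatorname{Var}g$. Taking $\nabla g(j-1)=U_j/(je_j)$ proves part 3.

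If $g$ depends on a half-thinned count, passing to $\bar g=\mathbb E[g\mid Z]$ multiplies $\|g_m\|_2^2$ by $2^{-m}$. Thus

$$\lambda\,\mathbb E(\nabla\bar g)^2\le\operatorname{Var}g.\tag{2}$$

Part 2 follows by taking $h=\nabla\bar g$. ∎

**Gaussian observations.** Thin a multiplicity to $Z'\sim\mathrm{Poi}(\lambda/4)$. Put $Y=\chi_{2Z'+1}/\sqrt{50}$ if $Z'>J$, and $Y=0$ otherwise. By the Poisson mixture representation of the noncentral chi-square law, $\chi_{2Z'+1}/\sqrt{50}$ has the law of $|\mathcal N(\theta,1/50)|$. For frequent $\theta$, the variable $Y$ can therefore be coupled to equal $\mathcal N(\theta,1/50)$ except with probability $e^{-c\theta^2}$. By (1), these errors have a negligible sum.

The remaining points satisfy

$$\sum_{\theta\le t_0}\Pr(Y>0)\le e^{C\varepsilon_0J},\qquad\sum_{\theta\le t_0}\Pr(Y>t)\le e^{-ct^2}\quad(t\ge2t_0).\tag{3}$$

Indeed, their expected prevalences are below $e^{\varepsilon_0j}$ for $j>J$, and consecutive ones have ratio at most $100J/j$. This gives the first bound. After thinning the ratio is at most $25J/j$, so $\sum\mathbb E[e^{50Y^2/8};Y>0]\le e^{9J}$. Markov's inequality gives the second bound.

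Let $\mathsf N$ denote the standard normal distribution function.

**Lemma 2.** *Suppose $D\le1$. Let $\Psi=1$, or $\Psi(t)=\mathsf N((t-\xi)/w)$ with $w\ge1$. Then*

$$\int_{4t_0}^\infty\frac{|\int\Psi\bar Fg_x|^2}{1+\rho(x)}\,dx\le C(D+e^{-cJ}).\tag{4}$$

*Moreover, for $x\ge4t_0$,*

$$\rho(x)\le3\rho_a(x)+C,\qquad|\bar F(x)|\le C\Big(1+\max_{|x'-x|\le1}\rho(x')\Big).\tag{5}$$

*Proof.* Both $\Psi(\theta)$ and $g_x(\theta)$ have nonnegative unbiased estimators from $\mathcal N(\theta,1/25)$, the first bounded by $1$. Multiply independent copies and condition on the average of the two observations. This gives an unbiased estimator $h_x$ of $\Psi g_x$ from $\mathcal N(\theta,1/50)$, with $0\le h_x(u)\le Ce^{-(u-x)^2}$.

For $\alpha\in L^2[4t_0,\infty)$, let $H'=\int\alpha(x)h_x\,dx$ and $H(-\infty)=0$. With exactly Gaussian observations of the frequent points, $\sum H$ has mean gap $\int\alpha(x)\int\Psi\bar Fg_x\,dx$. By the Gaussian Poincaré inequality and Cauchy–Schwarz, its variances sum to at most $C\int\alpha^2\rho$.

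We have $|H(u)|\le C\|\alpha\|_2\sqrt u$ for $u\ge2t_0$, and $H/\|\alpha\|_2$ is negligible below $2t_0$. By (1) and (3), using the actual score $H(Y)\mathbf 1_{Y>0}$ changes the means and variances negligibly, relative to $\|\alpha\|_2$ and $\|\alpha\|_2^2$. Lemma 1(2) and duality give (4).

Next apply Lemma 1(2) to the estimator of $e^{-(\theta-x)^2/2}$, whose second moment is at most a constant times its mean. This gives $|\rho-2\rho_a|^2\le C(1+\rho)$, hence the first part of (5).

Finally, $|\sqrt\pi\bar F(x)-\int\bar Fg_x|\le C\rho(x)$. By (4), every unit interval contains an $x$ with $|\int\bar Fg_x|\le C(1+\rho(x))$. Across such an interval $\bar F$ changes by at most $C\rho(x)$. ∎

## B Upper Bound on the Sample Complexity

Suppose the two profile laws at size $n$ have total variation distance at most a small $\vartheta$. We show that

$$\mathcal S_n\le C(\vartheta+e^{-cJ_0}).\tag{6}$$

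Then $\mathcal S_n\ge c_0$ forces a distance bounded below by an absolute constant. A constant number of independent repetitions gives error $1/10$, and these can be simulated from one larger profile.

By Cauchy–Schwarz with the Hellinger distance, every statistic $S$ satisfies

$$|\mathbb E_pS-\mathbb E_qS|^2\le C\vartheta\,(\operatorname{Var}_pS+\operatorname{Var}_qS).\tag{7}$$

Lemma 1(3) therefore gives $D\le C\vartheta$. Now keep only the observations $Y\ge2t_0$. After adding a negligible amount to $\vartheta$, we may assume that only frequent points are present and that $Y\sim\mathcal N(\theta,1/50)$.

**Product statistics.** Fix $z$ with $x\ge4t_0$ and $y\ne0$. Let $\mu=\min\{1,\min_\theta|z-\theta|^2\}\ge B(z)$. For $\gamma\in[1,2]$, consider

$$f(\theta)=1-\big(u+v(\theta-x)\big)e^{-\gamma(\theta-x)^2},\qquad |u|,\ 4|v|/\mu\le e^{-\gamma(y^2-\mu/4)}.$$

At every point, $|1-f(\theta)|\le e^{-|z-\theta|^2/2}$. Gaussian deconvolution gives an unbiased estimator $\hat f$ with

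$$|1-\hat f(Y)|\le Ce^{-|z-Y|^2/2},\qquad\|1-\hat f(Y)\|_2\le Ce^{-|z-\theta|^2/2}.$$

Choose the parameters measurably in $z$, and let

$$S=\iint\alpha(z)\prod_{Y_i\ge2t_0}\hat f(Y_i)\,dx\,dy.$$

Resampling one observation changes the product by at most $Ce^{-|z-\theta_i|^2/2}B^{-C}$ in $L^2$. The Efron–Stein inequality, Cauchy–Schwarz, and $\rho\le1/B$ give $\operatorname{Var}S\le C\iint|\alpha|^2B^{-C}$. By (1), omitting the observations below $2t_0$ changes the mean of each product by at most $B^{-C}e^{-c|z|^2}$.

Let $R=\prod_bf/\prod_af$ and $m(z)=\sup_{\gamma,u,v}|R-1|$. Since $|\prod_af|\ge B$, inequality (7) and duality give

$$\iint_{x\ge4t_0}m^2B^C\le C(\vartheta+e^{-cJ}).\tag{8}$$

**Recovering $G$.** We always have $|\log R|\le2m/B$. If $m\le1/2$, this follows by continuity from $u=v=0$. Otherwise it follows from $|\log R|\le\log(1/B)$.

Write $\Delta[\cdot]$ for the sum over frequent points of $b$ minus that over $a$. Apply Cauchy's estimates to the coefficients of $u^l$ and $u^{l-1}v$ in $\log R$. For every real $\kappa=l\gamma\ge1$,

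$$\frac{|\Delta[g_x^\kappa]|}{\kappa}+\mu\,\big|\Delta[(\theta-x)g_x^\kappa]\big|\le\frac{Cm}B\,e^{\kappa(y^2-\mu/4)}.$$

We also have the identities

$$G(z)=\int_1^\infty e^{-\kappa y^2}\Big(\frac{\Delta[g_x^\kappa]}{2\kappa}-iy\int\bar Fg_x^\kappa\Big)d\kappa,\qquad\frac d{d\kappa}\Big(\sqrt\kappa\int\bar Fg_x^\kappa\Big)=\frac{\Delta[(\theta-x)g_x^\kappa]}{2\sqrt\kappa}.$$

Since $\int_{\kappa_1}^\infty|y|\kappa^{-1/2}e^{-\kappa y^2}d\kappa\le\sqrt\pi e^{-\kappa_1y^2}$, it follows that

$$|G(z)|\le Ce^{-y^2}\Big|\int\bar Fg_x\Big|+\frac{Cm}{B^3}.$$

Finally, $e^{-y^2/2}B(z)\le C/(1+\rho(x))$. For $C_0$ large, (4) and (8) prove (6). ∎

## C Rare Symbols

From now through Appendix F, assume $\mathcal S_n<c_0$. We compare the profiles at sample size $n/\sigma^2$.

For complex $z$, let $A(z)$ be the complex measure given by the formula for $\mathrm{Poi}(100z^2/\sigma^2)$. Regard it as the profile law of one symbol. For a multiset $h$, put $M(h)=\prod_{z\in h}A(z)$, where the product is convolution. It suffices to prove

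$$\|M(a)-M(b)\|_1\le1.$$

For real $\theta>0$ and $|z|\le4\theta$, direct calculation gives

$$\mathbb E_\theta\Big|\frac{A(z)}{A(\theta)}\Big|^4\le e^{C|z-\theta|^2/\sigma^2},\qquad\mathbb E_\theta\Big|\frac{A'(z)}{A(\theta)}\Big|^2\le\frac C{\sigma^2}e^{C|z-\theta|^2/\sigma^2},\tag{9}$$

where the ratios are likelihood ratios.

Let $b'$ consist of the points of $b$ in $[0,25t_0]$, and put $X=10^5J/\sigma^2$. Multiplication by $J^Ce^{CX}$ preserves negligibility. Here we also view $A(z)$ as a vector indexed by $j\ge1$, and set

$$\pi=\sum_{b'}A,\qquad v_j=\pi_j+j^{-2},\qquad\|u\|^2=\sum_j\frac{|u_j|^2}{v_j},\qquad\eta=\Big\|\Big(\frac{(10X)^j}{j!}\Big)_j\Big\|.$$

Tensors carry the corresponding Hilbert–Schmidt norm. Put $\Gamma=\sum_{b'}A\otimes A$. For $j>J$, we have $\pi_j\le e^{CJ}\sigma^{-2j}e_j\le e^{-2j}$, and likewise for $a$.

**Lemma 3.** *Suppose $\eta$ is negligible. Let $h$ be a conjugation-invariant multiset in $|z|\le25t_0$ with $\sum_h|z|^2<\infty$ and $\sum_h|A_j|\le e^{-j}$ for $j>J$. Assume:*

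1. *Both $\sum_hA\otimes A$ and $\sum_hA\otimes\bar A$ differ negligibly from $\Gamma$.*
2. *For some $\gamma\le1$ and all $g$ with $g_0=0$,*
$$\Big|\sum_h\mathbb Eg-\sum_{b'}\mathbb Eg\Big|^2\le\gamma^2\sum_{b'}\operatorname{Var}g+O(e^{-cJ})\sum_jv_jg_j^2.$$

*Then $\|M(h)-M(b')\|_1\le2\gamma+O(e^{-cJ})$.*

The complex Gaussian integral below follows an idea of [HN24].

*Proof.* By assumption 2 and Hilbert space duality, there are centered functions $u_i$ with $\sum_i\mathbb E_{\theta_i}u_i^2\le\gamma^2$ such that $\sum_hA-\pi$ differs negligibly from $\sum_{b'}A(\theta_i)u_i$. Replace each $A(\theta_i)$ by $A(\theta_i)(1+u_i)$. This changes $M(b')$ by at most $(e^{\gamma^2}-1)^{1/2}\le2\gamma$.

The numbers $\max_jA(\theta_i)_j/v_j$ are uniformly negligible, and their sum is at most $\sum_j\pi_j/v_j\le2J$. Cauchy–Schwarz then shows that the tilt changes $\Gamma$ negligibly, even in trace norm. It remains to compare the tilted family with $h$.

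Let $\xi_j$ be independent circular complex Gaussians of variance $1/v_j$. For either family $(A_i)$, put $z_i=\sum_jA_{ij}\xi_j$ and

$$\mathfrak g(\xi)=e^{-\sum_j\pi_j\xi_j}\prod_i(1+z_i).$$

Add independent $\mathrm{Poi}(j^{-2})$ variables to the prevalences. This convolution has an inverse of $\ell_1$ norm at most $e^4$. Expanding the resulting densities in Charlier polynomials under $\bigotimes_j\mathrm{Poi}(v_j)$ shows that their $L^2$ distance equals the $L^2$ distance between the two functions $\mathfrak g$.

For either family, let $\Delta=\sum_iA_i-\pi$ and $\Gamma'=\sum_iA_i\otimes\bar A_i$. The inequality $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$ gives

$$\mathbb E|\mathfrak g|^{2s}\le\det(I-s\Gamma')^{-1}\exp\big(s^2\langle\Delta,(I-s\Gamma')^{-1}\Delta\rangle\big).\tag{10}$$

The quadratic form of $I-\Gamma$ is $\sum_{b'}\operatorname{Var}g+\sum_jj^{-2}g_j^2$. It dominates each of

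$$e^{-X}\sum_jv_jg_j^2\qquad\text{and}\qquad\frac14\sum_jv_j\min\{1,j/X\}(g_j-g_{j-1})^2.$$

The first bound uses $A_0\ge e^{-X}$, and the second uses $A_{j-1}\ge(j/X)A_j$.

Beyond the first $\lceil10(X+1)\rceil$ coordinates, $\Gamma$ has trace at most $1/2$. Apply the second bound to the Schur complement on those first coordinates. Differencing has determinant one, so $\det(I-\Gamma)\ge e^{-C(X+1)}$. Consequently the tilted family has $\|\mathfrak g\|_2\le e^{C(X+1)}$.

Both families have $\operatorname{tr}\Gamma'\le e^X+1$. For $h$, use assumption 1 on the coordinates $j\le J$ and the tail assumption on the others. Thus (10) with $s=1+e^{-X}/4$ is at most $\exp(Ce^{2X})$ for both.

Expand the logarithm of the ratio of the two functions $\mathfrak g$. Its linear term, its quadratic term, and the cubic remainder bound $\sum|z_i|^3$ each have $L^r$ norm at most $Cr^{3/2}e^{-cJ}$ for all $r\ge2$. So the ratio is negligibly close to $1$ outside an event of probability $\exp(-e^{cJ})$. Use the $L^2$ bound off that event and Hölder's inequality on it. ∎

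We next add common points to $a$ and $b$. Since $D\le1$,

$$|\mathbb E_p\varphi_j-\mathbb E_q\varphi_j|\le\sqrt{je_j}+\sqrt{(j+1)e_{j+1}}.$$

For $j\le10^5J$, (1) gives $(j+1)e_{j+1}\le CJe_j+1$. Hence in this range

$$e_j\le4\min\{\mathbb E_p\varphi_j,\mathbb E_q\varphi_j\}+CJ.\tag{11}$$

**Lemma 4.** *Adding $\lceil e^{\varepsilon_0J/10}\rceil$ points at each integer in $[10t_0,20t_0]$ changes each of $M(a),M(b)$ by at most $1/20$.*

*Proof.* If $J=J_0$, the added symbols are unseen with probability tending to one as $\sigma\to\infty$.

Otherwise, (1) and (11) show that $b'$ contributes at least $e^{\varepsilon_0J}/5$ to $e_J$. For $j\le J$, we have $\Pr(\mathrm{Poi}(\lambda)=J)\le(e\lambda/J)^j$. Therefore

$$\pi_j\ge\frac{e^{\varepsilon_0J-X}}{5\,j!}\Big(\frac J{e\sigma^2}\Big)^j\qquad(j\le J),$$

which gives $\eta\le Ce^{CX-\varepsilon_0J/2}$. The added vectors have negligible total norm. Apply Lemma 3 with $\gamma=0$, and argue likewise for $a$. ∎

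From now on $a$ and $b$ include these points. We keep $J$, $F$, and $G$ unchanged. The quantity $\rho$ increases and $B$ decreases, so all bounds used below remain valid.

## D Partitioning the Frequent Symbols

For a compactly supported Lipschitz function $f$ on $\mathbb C$,

$$\pi f(t)=\iint\Big(f(z)e^{-y^2}g_x(t)-\bar\partial f(z)\,Q_z(t)\Big)dx\,dy.\tag{12}$$

This follows from $\bar\partial_zQ_z(t)=\pi\delta_t-e^{-y^2}g_x(t)$. It is a weighted Cauchy–Pompeiu formula of the type in [BA82].

Call a real $x$ *good* if $\prod_{|\theta-x|<1}|\theta-x|\ge e^{-30\rho(x)}$, with the product over frequent points. Integrating the logarithm and applying Markov's inequality shows that at least half of every unit interval is good. Let

$$\mathcal G=\{z:|y|\ge1\text{ or }x\text{ is good}\}.$$

For $z\in\mathcal G$ and any set $S$ of frequent points,

$$B(z)\ge e^{-C\rho(z)},\qquad\prod_{\theta\in S}|z-\theta|\ge e^{-C\rho(z)}.\tag{13}$$

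### D.1 Local accuracy and local scale

Add the integrand of (4), with $\Psi=1$, to $\int|G|^2B^{C_0}dy$. This defines a measure on $x\ge4t_0$. Add an atom of mass $c_0$ at $15t_0$, convolve with $e^{-\beta|x|}$, and call the result $\delta(x)^2$.

Then $\sum\delta(x)^2\le Cc_0$ over any set with spacing at least one. The function $d=\log(1/\delta)$ is $\beta$-Lipschitz and uniformly large.

Let $N_i$ count the frequent points in $[i,i+1)$. Let $s(x)\ge1$ be the smallest $\beta$-Lipschitz function satisfying

$$N_i\le\varepsilon\,d(i)\,e^{s(i)^2}\quad\text{for all integers }i.\tag{14}$$

By (1), $s(x)\le C\sqrt{\varepsilon_0}\max\{x,t_0\}$. Summing Gaussian tails and using (5), we get for $x\ge4t_0$

$$\rho(x)+|\bar F(x)|\le C\varepsilon\,d(x)e^{1.001s(x)^2}.\tag{15}$$

Below $4t_0$, we have $|\bar F|\le e^{C\varepsilon_0J}$. Thus for $x\ge8t_0$,

$$|G(z)|\le Cd(x)e^{1.01s(x)^2}\big(1+\log_+(1/|y|)\big).\tag{16}$$

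Call $x$ a *candidate* if $s(x)=1$ or if $x$ is an integer giving equality in (14). Every real $u$ has a candidate $x$ with $s(u)=s(x)-\beta|u-x|$. Choose a maximal set of candidates whose intervals $x\pm10Ws(x)$ are disjoint. Call them *anchors*.

Let $x<x'$ be consecutive anchors. By maximality, a candidate between them is within $30Ws(x)$ of $x$ or within $30Ws(x')$ of $x'$. Hence for $u\in[x,x']$,

$$s(u)\le(1+60\beta W)\max\{s(x),s(x')\}-\beta\operatorname{dist}(u,\{x,x'\}).$$

In particular, $x'-x\le3\max\{s(x),s(x')\}/\beta$.

Place a boundary between $x$ and $x'$, at distance $5Ws$ from the anchor with smaller $s$. That anchor *owns* the boundary. The boundaries divide the line into cells with one anchor each. Let $\xi_0<\xi_1<\cdots$ be the boundaries from $15t_0$ onward, and let cell $j$ be $[\xi_{j-1},\xi_j]$.

For a cell with anchor $x_j$, evaluate $s,d,\delta$ at $x_j$ and put

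$$K=e^{s^2},\qquad r=10s/\beta,\qquad R=16\Lambda r,\qquad\zeta=(z-x_j)/r,\qquad\alpha=\delta^{0.9}K^{0.51}.$$

Consider the cell together with the discs of radius $20Ws'$ about its boundaries, where $s'$ is the owner's scale. This region lies in $|\zeta|\le1/2$. On its real part, $s(\cdot)\le1.001s$, and $\delta(\cdot)$ is within a factor $CK^{0.001}$ of $\delta$. Also $R\le x_j/10$.

A cell is *light* if $s\le2$. It then has at most $C\varepsilon d/\beta$ points. Otherwise it is *heavy*, and the unit interval at its anchor has $\varepsilon dK$ points.

### D.2 Cuts and ramps

We attach to each boundary a function $\Psi_j$ that goes from $0$ on its left to $1$ on its right.

**A light owner gives a cut.** Within distance one of the boundary there is a good $x$ with $F(x)=0$. To see this, note that a good $x$ there is at distance at least $e^{-C\varepsilon d}$ from all points. If $F(x)\ne0$, the Poisson kernel in $\operatorname{Im}G$ and (15) give $|G(x+iy)|\ge1$ for $0<y<e^{-C\varepsilon d}/d^2$. If this held for every good $x$, (13) would give $\delta^2\ge e^{-C\varepsilon d}/d^2$, which is false.

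Move the boundary to such an $x$. Let $\Psi_j$ increase linearly in $\operatorname{Re}z$ over an interval of length $e^{-C\varepsilon d}$ on which $F=0$. Above this interval, $B\ge e^{-C\varepsilon d}$. Both boundaries of a light cell are cuts, so it contains equally many points of $a$ and $b$.

**A heavy owner gives a ramp.** Put $w=Ws/\sqrt{1000(d+s^2)}$. Let $\Psi_j(z)=\mathsf N((z-\xi_j)/w)$ for $|x-\xi_j|\le Ws/2$. Use a smooth cutoff in $x$ to make it exactly $0$ or $1$ for $|x-\xi_j|\ge Ws$.

For $|y|\le3s$, both $\Psi_j$ and $\partial_x\Psi_j$ are at most $C(K/\delta)^{0.001}$ in modulus. Their $\bar\partial$ derivatives are at most $C(\delta/K)^{50}$.

Put $F_j=(\Psi_{j-1}-\Psi_j)F$ and $\mathcal F_j(f)=\int f'F_j$. Define the *amplitude* of a functional $\mathcal L$ as $\|\mathcal L\|=\sup_{l\ge0}|\mathcal L(\zeta^l)|$.

**Lemma 5.** *We have $\|\mathcal F_j\|\le\alpha$. A ramp $\Psi$ built from a heavy anchor's parameters and centered at $\xi$ within $6Ws$ of that anchor satisfies*

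$$\Big|\int f\Psi'F\Big|\le\alpha\sup_{|z-\xi|\le2Ws}|f(z)|$$

*for holomorphic $f$.*

*Proof.* Multiply $(\zeta^l)'(\Psi_{j-1}-\Psi_j)$, or $f\,\partial_x\Psi$, by a Lipschitz cutoff equal to one for $|y|\le2s(x)$ and zero for $|y|\ge2s(x)+1$. Apply (12) and integrate against $\bar F$.

By the definition of $\delta$ and (15), the first term is at most $C\delta^{0.95}K^{0.506}$. Where the vertical cutoff or a cut varies, $B\ge e^{-C\varepsilon d(x)}$. The definition of $\delta$ gives the same bound for these contributions. The remaining contributions come from $\bar\partial$ of a ramp and are smaller by (16). Constants are absorbed because $\delta$ is small. ∎

Apply the lemma to a bump made of two ramps at $x_j\pm2Ws$. It shows that each of $a$ and $b$ has at least

$$k=\lfloor\varepsilon dK/3\rfloor$$

points within $3Ws$ of a heavy anchor. We call these its *cluster*.

Because of the points added in Lemma 4, the owner of $\xi_0$ is heavy, with $s^2\ge\varepsilon_0J/20\ge d$. Its ramp lies in $[14t_0,16t_0]$ and has $1\le w\le W$. By (15),

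$$\int\big|\Psi_0(t)-\mathsf N((t-\xi_0)/w)\big|\,|\bar F(t)|\,dt\quad\text{is negligible}.\tag{17}$$

The same holds with any fixed polynomial weight.

## E Reduction to Independent Perturbations

In a heavy cell, put

$$m=\lceil\varepsilon'd+20K^{0.51}\rceil,\qquad m_0=\lceil\varepsilon'd+K^{0.05}\rceil,\qquad\nu=\lceil K^{0.8}\rceil.$$

For points within $R$ of the anchor, the first expression in (9) is at most $\chi:=CK^{0.001}$, where $C$ is numerical.

### E.1 Complex configurations

**Lemma 6.** *Let $S$ be $l$ real points with $|\zeta|\le1$. Let $\mathcal L(1)=0$ and $\|\mathcal L\|\le l$. There is a unique multiset of $l$ complex points whose power sums of orders $1,\dots,l$ are those of $S$ plus the values of $\mathcal L$. It lies in $|\zeta|<16$.*

We call this replacement *loading $\mathcal L$ on $S$*.

*Proof.* The prescribed power sums satisfy $|p_i|\le2l$. By Newton's identities, $\prod(1-\zeta_it)$ is the degree-$l$ Taylor polynomial of $E(t)=\exp(-\sum_{i\le l}p_it^i/i)$. On $|t|=1/2$, we have $|E|\le4^l$. On $|t|\le1/16$, the Taylor remainder is therefore at most $2^{-l}/7<(15/16)^{2l}\le|E|$. So the polynomial has no zero there. ∎

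**Lemma 7 (Exchange).** *In a heavy cell, let $h$ be at least $k/2$ real points with $|\zeta|\le1$. Let $S,S'$ each consist of $N\le10m$ complex points with $|\zeta|\le16$. Suppose their first $l\ge\min\{N/4,m_0\}$ power sums agree. Then*

$$\|M(h)\,(M(S)-M(S'))\|_1\le(C/\Lambda)^l.$$

*Proof.* We first bound $\|M(h)M(S'')\|_1$ for any $N$ points $S''$ within $R$ of the anchor.

Each law $A(\theta)$, $\theta\in h$, dominates $\min\{A(x_j-r),A(x_j+r)\}$, which has mass at least $c/\chi$. Thus a binomial number $N'$ of the symbols are drawn from one common law, the normalization of this minimum. The squared $L^2$ norm of each relevant $A(z)$ relative to that law is at most $C\chi$.

Place the $N$ complex factors at random among these $N'+N$ positions. In the second moment, a position used by only one of the two independent placements integrates to one. The overlap is hypergeometric, so the squared norm is at most $(1+C\chi N/(N'+N))^N$. We have $N'\ge ck/\chi$ except with probability $e^{-ck/\chi}$, which outweighs $(1+C\chi)^N$. Hence

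$$\|M(h)M(S'')\|_1\le1+e^{C\chi^2N^2/k}\le C^{\min\{N,m_0\}}.$$

Let $P,P'$ be the monic polynomials with roots $S,S'$. On $|z-x_j|=R$, matching power sums gives $|P'/P-1|\le2N\Lambda^{-l}$. By Rouché's theorem, the roots of $P+\tau(P'-P)$ remain in this disc for $|\tau|\le\Lambda^l/(4N)$. Their profile measure is holomorphic in $\tau$, because it is symmetric in the roots. The Schwarz lemma and $N\le C^l$ finish the proof. ∎

We take $\Lambda$ large enough that $(C/\Lambda)^{m_0}\le(\delta/K)^{10}$.

From the $a$-points of each heavy cluster, reserve $2\nu$ disjoint *populations* of size $\lfloor k/(8\nu)\rfloor$. Use at most half of the $a$-points in any unit interval. Arrange the populations in pairs $(I,I')$, and call $I$ *active*.

For any population $I$, load $\tau\mathcal F_j/\nu$ on a uniformly random $m_0$-subset. Let $M_I(\tau)$ be the averaged measure. Assigning the new points to the old ones in a uniformly random order gives a density $w_I(\tau)$ relative to the labeled product law of $I$.

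**Lemma 8.** *With $\gamma_j=\delta^{0.8}K^{-0.29}$,*

$$\|w_I(1)-1\|_4+\|w_I'(0)\|_4\le\gamma_j,\qquad\|w_I(1)-1-w_I'(0)\|_4\le\gamma_j^2.$$

*Proof.* For $|\tau|\le\nu/\alpha$, Lemma 6 applies. Expand the fourth moment using four independent subsets. A coordinate covered once integrates to one, and a coordinate covered more often contributes at most $\chi$. Therefore

$$\mathbb E|w_I(\tau)|^4\le\exp(6\chi m_0^2/|I|)\le\delta^{-0.01}.$$

The density is holomorphic in $\tau$. At $\tau=0$ it represents $M(I)$. Replacing it by $1+w_I(\tau)-w_I(0)$ does not change its profile measure and at most triples the norm bound. With this normalization, Cauchy's estimates give the claims. ∎

The negative part of $w_I(1)$ has mass at most $\gamma_j^4$. Its normalized positive part thus defines a probability law $M_I^+$ with

$$\|M_I^+-M_I(1)\|_1\le2\gamma_j^4,\qquad\nu\gamma_j^4\le\delta^3.\tag{18}$$

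In particular, every product of the measures $M_I(1)$ has $\ell_1$ norm at most $2$.

### E.2 Moving through the cells

Let $M^\dagger$ be obtained from $M(a)$ by using the $b$-points in each light cell and using $M_I^+$ for each active population.

**Proposition 9.** $\|M(b)-M^\dagger\|_1\le C\sqrt{c_0}+O(e^{-cJ})$.

*Proof.* Identify a multiset with the functional that sums over it. At boundary $j$, we approximate the functional

$$\sum_af+\int f'\Psi_jF=\sum_a(1-\Psi_j)f+\sum_b\Psi_jf-\int f\Psi_j'F.\tag{19}$$

At a cut, this is a real multiset $h_j$, equal to $a$ on the left and $b$ on the right. Put $\mathcal R_j=0$.

At a ramp, round the positive measure $(1-\Psi_j)a+\Psi_jb$ to a multiset, with error at most one in its counting function. Restore the total mass of (19) by adding or deleting at most $\alpha+1$ unreserved points in the owner's cluster. Call the result $h_j$, and write (19) as $h_j+\mathcal R_j$. Then $\mathcal R_j(1)=0$. By Lemma 5, its amplitude in either adjacent cell is at most $2\alpha+5$, with the owner's $\alpha$.

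Let $\hat h_j$ be $h_j$ with $\mathcal R_j$ loaded on $m$ unreserved points of the owner's cluster, with the owner's $m$. At a cut, $\hat h_j=h_j$. By construction,

$$h_{j-1}+\mathcal R_{j-1}=h_j+\mathcal R_j+\mathcal F_j.\tag{20}$$

**The first boundary.** We compare $\hat h_0$ with $b$ using Lemma 3. Their points above $25t_0$ are the same. The owner's cluster gives $\eta^2\le e^{CX}/k$, so both $\eta$ and $m\eta^2$ are negligible. The tail assumption holds because $\hat h_0$ has at most $e^{C\varepsilon_0J}$ points not taken from $a\sqcup b$.

Let $g$ be a score on one count, or on two independent counts, with law $A(\theta)$. Suppose it vanishes when a count is zero, and has norm at most one in $\ell^2(v)$ or $\ell^2(v\otimes v)$. Put $f=\mathbb Eg$. On $|z|\le25t_0$, both $f$ and $df/d\lambda$ are negligible. On the rest of the real axis they grow at most polynomially. Taylor expansion about the owner, using the $m$ matched power sums, gives

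$$\sum_bf-\sum_{\hat h_0}f=\int(1-\Psi_0)F\,df+O(e^{-cJ}).$$

Split a $\mathrm{Poi}(\lambda)$ count to obtain $Y$ and an independent $Z''\sim\mathrm{Poi}(\lambda/2)$. Let $E$ be the event that $Y>0$ and $Y+\mathcal N(0,w^2-1/50)>\xi_0$. By (1), (3), and (17), replacing $\Psi_0$ by $\Pr(E)$ changes the integral negligibly.

Generate the arguments of $g$ by thinning $Z''$, and let $\bar g=\mathbb E[g\mid Z'']$. Apply Lemma 1(1) to $\frac12\mathbf 1_{E^c}\nabla\bar g(Z'')$. Counts $j>10^5J$ contribute negligibly, since $E^c$ then has probability $e^{-cj}$. For smaller counts use (11). Its additive term contributes negligibly, because $\bar g$ is negligible on those counts. Inequality (2) now gives

$$\Big|\sum_bf-\sum_{\hat h_0}f\Big|^2\le Cc_0\sum_{b'}\operatorname{Var}g+O(e^{-cJ}).$$

For one count, this is assumption 2 of Lemma 3. For two counts, take $g=\mathbf 1_{(j,j')}/\sqrt{v_jv_{j'}}$ with $j,j'\le J$. Its total variance is at most $J\eta$, so these tensor entries differ negligibly. The tail bound handles the other entries. Conjugating the second factor changes the tensor by at most $Ce^{CX}m\eta^2$. Assumption 1 follows, and

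$$\|M(b)-M(\hat h_0)\|_1\le C\sqrt{c_0}+O(e^{-cJ}).$$

**Crossing a heavy cell.** We transform $\hat h_{j-1}$ into $\hat h_j$ with the active populations of cell $j$ loaded. Populations loaded earlier, and light cells, are left untouched. Their joint measure has norm at most $2$.

First, the set carrying the residual functional may be changed. Lemma 7 compares two such sets whose sizes are within a factor of two. By doubling or halving, we can pass between the owner's size and this cell's size $m$. The errors form a geometric sum, bounded by $C\delta^{10}$ for the anchors concerned.

Second, remove the common points of $h_{j-1}$ and $h_j$. Interpolate linearly between the remaining counting functions and round down. Taking small enough steps, and moving one point at a time, gives a path of real multisets. Its counting functions stay within $2$ of the interpolation. By (14), it has at most $K^3/\delta$ moves.

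Along this path, load the functional needed to keep the total equal to the left side of (20). By convexity and Lemma 5, its amplitude is at most $20K^{0.51}\le m$. Each move preserves $m$ power sums and changes $m+1$ points. We can first change the carrying set to avoid the moving point. The number of points is constant, so at least $k/2$ real points remain available for Lemma 7. The total error is at most $C\delta^9$.

Third, the residual is now $\mathcal R_j+\mathcal F_j$. Transfer $\mathcal F_j/\nu$ to each active population in turn. For every choice of its random subset, the transfer preserves $m_0$ power sums. Lemma 7 bounds the total error by $C\nu(\delta/K)^{10}$. Finally, move $\mathcal R_j$ to the set used in $\hat h_j$.

At a light cell, simply retain its $b$-points. Only finitely many cells contain points. Summing the errors and using (18) proves the proposition. ∎

## F Lower Bound on the Sample Complexity

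The bounds in Appendix E lose a power of $\delta$. This is harmless for second-order terms. We now bound all first-order terms together, without that loss.

### F.1 A first-order bound

Let $h$ be a real multiset whose frequent points $\theta_i$ are taken from $a\sqcup b$. Perturb the monic polynomial $P$ of a subset of these points to $P+\tau V$, where $\deg V<\deg P$. Define the *tangent* $T$ by

$$T(f')=\frac d{d\tau}\Big|_{\tau=0}\sum_{\text{roots}}f.$$

Thus $T(1/(z-\cdot))=-V(z)/P(z)$. Let $\dot M_T$ be the corresponding derivative of $M(h)$. We also allow sums and averages of tangents.

Let $u$ fix the integers and increase at a constant rate on the good part of each unit interval, remaining constant elsewhere. Put $\hat z=u(x)+i\operatorname{sgn}(y)(|y|-1)_+$. This map is Lipschitz, moves points by at most $2$, and is locally constant off $\mathcal G$. Define

$$\kappa_i(z)=\min\{1,e^{1-|\hat z-\theta_i|^2/\sigma}\}\cdot\min\{1,(3-|\hat z|/\theta_i)_+\}^2,$$

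$$\Omega(z)=\sum_i\kappa_i(z)+\tfrac12\log\sigma\cdot\#\{i:\kappa_i(z)=1\}.$$

**Lemma 10.**

$$\|\dot M_T\|_1^2\le C\iint\frac{|T(g_x)|^2e^{-2y^2}}{1+\sum_i\kappa_i(z)}\,dx\,dy+C\iint_{\mathcal G}|T(Q_z)|^2e^{-\Omega(z)/2}\,dx\,dy.$$

*Proof.* The nonfrequent points contribute a common probability factor, which we omit. Put

$$\psi(z)=A'(z)\sum_i\kappa_i\int_0^1\prod_{l\ne i}\big(A(\theta_l)-t\kappa_lA(z)\big)\,dt.$$

The factor after $A'(z)$ is the polynomial quotient

$$\frac{\prod_iA(\theta_i)-\prod_i(A(\theta_i)-\kappa_iA(z))}{A(z)}.$$

Since $\kappa_i=1$ near $\theta_i$, this gives

$$\psi(\theta_i)=\partial_{\theta_i}M(h),\qquad\bar\partial\psi=A'(z)\sum_i\bar\partial\kappa_i\prod_{l\ne i}\big(A(\theta_l)-\kappa_lA(z)\big).$$

Hence $\dot M_T=T(\psi)$ for distinct points. It also holds for repeated points by continuity, since $\psi$ is holomorphic near them. Formula (12) now expresses $\dot M_T$ as two integrals, the second over $\mathcal G$.

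Represent each product by a labeled density, assigning $A'(z)$ to coordinate $i$. The $i$-th summand then has mean zero in that coordinate. For the Hoeffding decomposition, let $\|f\|_*^2=\sum_S2^{|S|}\|f_S\|_2^2$. This norm is multiplicative over coordinates. If each $f_i$ has mean zero in coordinate $i$, then

$$\Big\|\sum_if_i\Big\|_2^2\le\sum_i\|f_i\|_*^2,\tag{21}$$

because at most $|S|$ summands have a component on $S$.

By (9), the squared norm of the factor $A(\theta_l)-t\kappa_lA(z)$ is at most

$$(1-t\kappa_l)^2+Ct\kappa_l/\sigma\le e^{-t\kappa_l}.$$

When $t\kappa_l=1$, it is at most $C/\sigma$. So the integrated product in $\psi$ has norm at most $C/(1+\sum\kappa_l)$. The product in $\bar\partial\psi$ has norm at most $Ce^{-\Omega/2}$ wherever $\bar\partial\kappa_i\ne0$, apart from a null set.

Also by (9),

$$\iint\Big(\kappa_i+\frac{|\bar\partial\kappa_i|^2}{\kappa_i}\Big)\Big\|\frac{A'(z)}{A(\theta_i)}\Big\|_*^2\,dx\,dy\le C.$$

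Apply Cauchy–Schwarz in $z$ to each summand, and sum using (21). ∎

### F.2 Interpolating the perturbations

For $0\le t<1$, independently replace each light cell by its $b$-points with probability $t$. Independently replace each active population by $M_I^+$ with probability $t$. This is a path of probability laws $M_t$ from $M(a)$ to $M^\dagger$.

**Light cells.** Let $P_a,P_b$ be the two monic polynomials of the cell, of degree $l\le C\varepsilon d/\beta$. Put $V=P_b-P_a$. Lemma 5 and Newton's identities bound the coefficients of $V$, in the variable $\zeta$, by $(Cr)^l\alpha$. Together with (13), this gives

$$|V/P_a|,\ |V/P_b|\le\delta^{0.8}\qquad\text{on }\mathcal G\cup\{|\zeta|\ge2\}.\tag{22}$$

The roots of $P_a+\tau V$ remain in $|\zeta|<2$ for $|\tau|<\delta^{-0.8}$. By (9), their symmetrized density has $L^2$ norm at most $C^l\le\delta^{-0.01}$. Cauchy's estimates show that the difference of the two cell laws is its tangent at $a$, plus a centered remainder of $L^2$ norm at most $\delta^{1.5}$. The same holds at $b$. We use these two expansions with weights $1-t$ and $t$.

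**Heavy cells.** By (18) and Lemma 7, we can replace

$$(M_I^+-M(I))\,M(I')\qquad\text{by}\qquad M(I)\,(M_{I'}(1)-M(I')).$$

Here the unreserved cluster points supply the common factor in Lemma 7. The errors sum to at most $Cc_0$.

By Lemma 8, the new expression equals the current mixture law of $I$ times $M_{I'}'(0)$, up to a centered remainder. That remainder has $L^2$ norm at most $C\gamma_j^2$ under the original law of $I\sqcup I'$. Under the current mixture, the norm increases by at most $(1-t)^{-1/2}$.

Remainders from different light cells or population pairs are independent and centered. Hence

$$\Big\|\frac{dM_t}{dt}\Big\|_1\le\sup_h\|\dot M_T\|_1+C\sqrt{\frac{c_0}{1-t}}.\tag{23}$$

Here $h$ is $a$ without the active populations, with each light cell taken from either $a$ or $b$. The tangent is $T=\sum_{j\ge1}T_j$. In a light cell, $T_j$ is the tangent defined by $V$. In a heavy cell, it is the sum of the tangents of the inactive populations.

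### F.3 Completing the proof

The multiset $h$ retains at least half of $a$ in each unit interval, apart from bounded displacements within light cells. By (1) and (5), for $x\ge4t_0$ and any prescribed constant $C'$, large $\sigma$ gives

$$1+\sum_i\kappa_i(z)\ge c\,e^{-y^2}(1+\rho(x)),\qquad\Omega(z)\ge C'\rho(z)-C.\tag{24}$$

To check this, compare the weights point by point. Points affected by the last factor in $\kappa_i$ contribute at most a constant to $\rho(z)$, by (1).

Within $4R$ of a heavy anchor, we also have

$$\Omega(z)\ge C'd\sqrt K.\tag{25}$$

If $6R\le\sqrt\sigma$, at least $k/2$ weights equal one. Otherwise $K$ is large, and at least $k/2$ weights exceed $K^{-0.1}$.

The square root of the right side of Lemma 10 is a seminorm on functionals. We first bound this seminorm for the difference between $T$ and integration against $\sum_jF_j=\Psi_0F$.

**Errors from light cells.** The Cauchy transform of $F_j$ is $\log(P_a/P_b)$. That of $T_j$ is $-V/P_a$ or $-V/P_b$. By (22), they differ by at most $C\delta^{1.6}$ on $\mathcal G$ and on $|\zeta|=2$. The branch of the logarithm is fixed by moving vertically from infinity.

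The functions $g_x$ and $Q_z-1/(z-\cdot)$ are entire. Cauchy's formula therefore bounds the errors on $g_x$ and $Q_z$ by $C\delta^{1.6}e^{-|x-x_j|^2/4}$ and $C\delta^{1.6}e^{-|z-x_j|^2/4}$, respectively. The light cells together contribute at most $C\sqrt{c_0}$.

**Errors from heavy cells.** Here $T_j$ agrees with integration against $F_j$ on polynomials of degree below $m_0$. Both functionals are bounded by $(dK)^C$ times the supremum norm on $|\zeta|\le16$. For $T_j$, this follows from Cauchy's estimate in $\tau$.

Taylor expansion on the disc of radius $R$ gains a factor $\Lambda^{-m_0}$. This outweighs every fixed power of $K$, up to a constant. So the error on $g_x$ is at most $C\delta^2e^{-|x-x_j|^2/4}$. The corresponding bound holds for $Q_z$ when $|z-x_j|\ge4R$.

For $z\in\mathcal G$ closer than $4R$, separate $1/(z-\cdot)$ from the entire part of $Q_z$. By (13), (15), and the formula $-V/P$, the error is at most

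$$C(dK)^C(5R)^{m_0}e^{C\rho(z)}\big(1+\log_+(1/|y|)\big).$$

By (24) and (25), its weighted $L^2$ norm on this disc is at most $C\delta^2$. The heavy cells together contribute at most $Cc_0$.

**The main term.** It remains to bound the seminorm of $\Psi_0F$. Its first integral is at most $Cc_0+O(e^{-cJ})$, by (4), (17), and (24). The range $x<4t_0$ is negligible, since $\Psi_0F$ is supported above $14t_0$.

For the second integral, consider three regions.

- If $|z|\le18t_0$, the points added in Lemma 4 give $\Omega\ge e^{\varepsilon_0J/20}$. This region is negligible.
- If $|z|>18t_0$ and $x<4t_0$, the distance to any $t\ge14t_0$ is at least $c(|z|+t)$. This region is negligible by (1) and (5).
- In the remaining region, $\int\Psi_0FQ_z$ differs from $G(z)$ by at most $e^{-c|z|^2}$. On $\mathcal G$, (13) and (24) give $e^{-\Omega/2}\le CB^{C_0}$. The contribution is at most $C\mathcal S_n+O(e^{-cJ})$.

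Thus $\|\dot M_T\|_1\le C\sqrt{c_0}+O(e^{-cJ})$. Integrate (23), and apply Proposition 9 and Lemma 4. For the original multisets,

$$\|M(a)-M(b)\|_1\le\tfrac1{10}+C\sqrt{c_0}+Ce^{-cJ_0}\le1.$$

Therefore $n^\star(p,q)\ge n/\sigma^2$. Together with Appendix B, this proves Theorem 1. ∎

## G Linear Tests and Symmetric Properties

### G.1 Proof of Theorem 2

Let $d$ be large and $100^d\le K<100^{d+1}$. Let $x_1,\dots,x_d$ be the zeros of the Chebyshev polynomial $T_d$. Let $y_1,\dots,y_d$ solve $T_d(y)=2^{-d}$, in the same order. All lie in $[-1,1]$, and $|x_i-y_i|\le2^{-d}$. Their first $d-1$ power sums agree, and $|\prod x_i-\prod y_i|=2^{1-2d}$.

Put $t_r=(Kr)^2$ for $r\le K$, and $n=d\sum_rt_r$. Define

$$np_{r,i}=t_r+\sqrt{t_r}\,x_i,\qquad nq_{r,i}=t_r+\sqrt{t_r}\,y_i.$$

Then $d\asymp\log n$. Consecutive values of $n$ have bounded ratio, so it suffices to treat these values.

**A nonlinear test.** At size $n$, the nearest $\sqrt{t_r}$ to the square root of a multiplicity identifies its group, for all symbols with probability $1-o(1)$. Consider

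$$\sum_r\prod_i\frac{\mu_{r,i}-t_r}{\sqrt{t_r}}.$$

Its mean gap is $K2^{1-2d}$, and its variances are at most $K3^d$. Chebyshev's inequality gives error at most $48^d/K+o(1)$.

**Linear tests.** Take sample size $Ln$ with $L=cd$. Smaller sizes are covered by thinning inside the score. Use $\mathrm{Poi}(Lt_r)$ as the reference law for group $r$, and let $\ell_x$ be the likelihood ratio for mean $L(t_r+\sqrt{t_r}x)$.

Call a count *typical* if it is within $10\sqrt{dLt_r}$ of $Lt_r$. All counts are typical with probability $1-o(1)$. For small $c$, a typical count has $H^{-1}\le|\ell_x|\le H:=e^{d/100}$ for all complex $|x|\le1000$. Cauchy's estimates give

$$|\ell_{x_i}-\ell_{y_i}|\le H2^{-d},\qquad\Big|\sum_i(\ell_{x_i}-\ell_{y_i})\Big|\le4dH1000^{-d}.\tag{26}$$

For two independent reference scores $g,g'$, set

$$v(s)=\sum_r\mathbb E\big[\min\{(g-g')^2/s^2,1\};\ \text{both counts typical}\big].$$

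Suppose $v(s)\le H^3$. Averaging over $g'$ gives constants $m_r$ with

$$\sum_r\mathbb E\big[\min\{(g-m_r)^2/s^2,1\};\ \text{typical}\big]\le2H^3.$$

Couple the observations under $p$ and $q$ maximally and independently across symbols. By (26), with probability $1-o(1)$ every disagreement has typical counts and $|g-m_r|\le s$ on both sides. The difference $S_p-S_q$ of the linear statistics then equals the difference of their centered, truncated versions. That difference has mean at most $4sKdH1000^{-d}=o(s)$ in absolute value, and variance at most $Cs^2dH^42^{-d}=o(s^2)$. Hence, uniformly in the score and in $s$,

$$\Pr(|S_p-S_q|>s)=o(1).$$

If $v(s)\le H^3$ for every $s>0$, let $s\to0$. Then $S_p=S_q$ with probability $1-o(1)$.

Otherwise choose $s$ with $v(s)=H^3$. We use Esseen's inequality [Ess68]: for independent $\xi_i$ with independent copies $\xi_i'$,

$$\sup_t\Pr\Big(\Big|\sum_i\xi_i-t\Big|\le s\Big)\le C\Big(\sum_i\mathbb E\min\{(\xi_i-\xi_i')^2/s^2,1\}\Big)^{-1/2}.$$

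For $S_p$, the right side is at most $CH/\sqrt{v(s)}=o(1)$. In both cases, every threshold has acceptance probabilities differing by $o(1)$. ∎

### G.2 Proof of Corollary 3

For $n>n^\star(p,q)$, testing gives $\varepsilon_f(n,\{p,q\})=0$. For $n<n^\star(p,q)$, the value is $|f(p)-f(q)|/2$. The midpoint attains it, and a smaller error would give a test. Theorem 1 yields the first claim and the lower bound in the second.

For the remaining bound, put $m=n/(C\log2N)$. Test every pair of cover elements with $n^\circ\le m$. By Theorem 1 and repetition, each test can have error at most $1/(20N)$. Output $f(\hat p)$ for a cover element $\hat p$ that loses no test, if there is one.

Let $p^\circ$ be a cover element close to the true $p$. Their profile laws differ by at most $1/20$ in total variation, so $p^\circ$ wins all its tests with probability at least $9/10$. On that event, $n^\circ(\hat p,p^\circ)>m$. Theorem 1 also gives $n^\circ(p,p^\circ)>m$. Hence $|f(\hat p)-f(p)|\le2\omega(m)$. ∎
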